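\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cW}{{\cal W}}
\newcommand{\cL}{{\cal L}}
\newcommand{\NoGap}{{\tt NoGap}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{conjecture}[theorem]{Conjecture}

\begin{document}
\title{On the Number of Coalitions in an Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple game is $j$-trade if the players of some $j$ losing coalitions,
repetitions allowed, can be redistributed into $j$ winning coalitions. We ask
which sets of values of $j$ can arise from one game. They are exactly the sets
of integers greater than one that are closed under addition, and intersections
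of two weighted games give them all. For sets generated by numbers up to $F$,
the worst case takes $\Theta(\sqrt F)$ players. For each nonempty set, the least
number of players is polynomially related to the least size of a Boolean circuit
whose outputs generate it. This rests on a dichotomy: an $n$-player game is
$j$-trade for all $j\ge n$, or it is decided by a signed vote among $O(n^6)$
weighted games with integer weights below $2n$. Finally, given two weighted
games, it is $\Pi_2^p$-complete to decide whether their intersection is
$(j+1)$-trade whenever it is $j$-trade.
\end{abstract}

\section{Introduction}

A committee that accepts or rejects proposals is described by the groups of
members that can force acceptance. The same description applies whenever a group
is either strong enough for a task or not, as with the shareholders of a company
or the players of a team. The common model is the simple game~\cite{TZ99}.

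\begin{definition}
A \emph{simple game} $\Gamma=(N,\cW)$ consists of a set $N$ of $n$ players and a
family $\cW$ of subsets of $N$ that contains $N$, does not contain $\emptyset$,
and is closed under taking supersets.
\end{definition}

Subsets of $N$ are \emph{coalitions}. Those in $\cW$ are \emph{winning}, and the
others form the family $\cL$ of \emph{losing} coalitions. We write $\chi(S)$ for
the incidence vector of $S$, and $\Gamma(S)$ for $1$ or $0$ according as $S$
wins or loses. The game is \emph{weighted} if there are nonnegative weights
$w_p$ and a quota $q$ such that $S$ wins exactly when
$w(S)=\sum_{p\in S}w_p\ge q$. A coalition wins in the \emph{intersection} of
several games if it wins in each of them. We use the following notion of
Molinero, Olsen and Serna~\cite{MOS}.

\begin{definition}
A \emph{$j$-trade application} consists of coalitions $S_1,\dots,S_j\in\cW$ and
$T_1,\dots,T_j\in\cL$, repetitions allowed, with
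$\sum_t\chi(S_t)=\sum_t\chi(T_t)$. We call $j$ its \emph{length}. A game is
\emph{$j$-trade} if it has such an application.
\end{definition}

Classical trade robustness excludes all lengths up to $j$ at once. The
formalism of~\cite{MOS}, motivated by football clubs that exchange players to
avoid relegation, concerns exactly $j$ coalitions. The difference matters.

\begin{example}
Let a team be strong if it contains $\{1,3\}$ or $\{2,4\}$, as in an example
of~\cite{MOS}. Two clubs with the weak teams $\{1,2\}$ and $\{3,4\}$ can save
each other. Three clubs with weak teams never can. Indeed, $j$ weak teams contain
in total at most $j$ occurrences of players $1$ and $3$, so at most $j/2$ of the
new teams contain $\{1,3\}$. The same holds for $\{2,4\}$. Hence the game is
$j$-trade exactly when $j$ is even.
\end{example}

\begin{definition}
The \emph{spectrum} of $\Gamma$ is
$\Lambda(\Gamma)=\{j\ge1:\Gamma\text{ is $j$-trade}\}$. A set of integers
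greater than one is \emph{admissible} if it is closed under addition.
\end{definition}

Applications can be concatenated and no game is $1$-trade, so spectra are
admissible. We ask which admissible sets are spectra, and how many players they
take. Write $\langle G\rangle$ for the set of nonempty sums of members of $G$,
repetitions allowed. A nonempty admissible set with minimum $m$ is generated in
this way by its \emph{minimal generators}, the members that are not sums of two
members. These are distinct modulo $m$, so there are at most $m$ of them.

Earlier work concentrates on the minimum of the spectrum. Taylor and
Zwicker~\cite{TZ92} proved that the spectrum is empty exactly for weighted
games. Their magic square games~\cite{TZ95}, which go back to Gabelman, have
$q^2$ players and spectrum $\langle q\rangle$. Gvozdeva and Slinko~\cite{GS} and
Kawana and Matsui~\cite{KM} bounded the minimum in terms of $n$. The closest
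work is that of Han~\cite{Han}, who considers the set of all lengths and shows
that $(2+o(1))\log q/\log\log q$ players are necessary and sufficient for the
spectrum $\langle q\rangle$. To our knowledge, it has not been asked which sets
with several generators occur. We measure such sets in two ways.

\begin{definition}
Let $\Lambda$ be a nonempty admissible set.
\begin{enumerate}
\item $\rho(\Lambda)$ is the least number of players of a game with spectrum
$\Lambda$, and $\rho_2(\Lambda)$ is the same minimum over intersections of two
weighted games.
\item $\sigma(\Lambda)$ is the least size of a Boolean circuit whose outputs,
read as binary numbers and taken over all inputs, form a set $G\cup\{0\}$ with
$\langle G\rangle=\Lambda$. Circuits have two-input {\sc nand} gates, and the
size counts inputs, gates and output bits.
\end{enumerate}
\end{definition}

We also consider the problem of recognizing the games for which ``exactly $j$''
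and ``at most $j$'' mean the same for every $j$.

\begin{definition}
The \NoGap{} problem is
\begin{description}
\item{\tt Input:} Two weighted games on the same players, with integer weights
and quotas in binary.
\item{\tt Question:} Is their intersection $(j+1)$-trade for every $j$ for which
it is $j$-trade?
\end{description}
\end{definition}

Table~\ref{tab:sum} collects the bounds on the number of players. We first
construct games with a given spectrum. We then describe the games whose spectrum
misses some $j\ge n$, and use this description to compare $\rho$ with $\sigma$.
After classifying \NoGap{}, we close with some open questions.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Spectrum & Players needed & Players sufficient\\
\hline
$\langle q\rangle$ (Han~\cite{Han}) &
\multicolumn{2}{c|}{$(2+o(1))\log q/\log\log q$}\\
\hline
generators $\le F$, worst case & $(\frac12-o(1))\sqrt F$ &
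$\sqrt{8F}+O(\log F)$\\
any nonempty admissible $\Lambda$ & $\Omega(\sigma(\Lambda)^{1/9})$ &
$O(\sigma(\Lambda))$\\
\hline
\end{tabular}
\caption{Number of players for a prescribed spectrum. In the last two rows the
lower bounds hold for all simple games, and the upper bounds use intersections
of two weighted games.}
\label{tab:sum}
\end{table}

\section{The spectra of simple games}

We build games from linear equations. A \emph{box system} consists of integer
variables $z_k\in[\alpha_k,\beta_k]$, with integers $\alpha_k<\beta_k$, and of
linear equations with integer coefficients. Every variable must have a nonzero
coefficient in some equation. The \emph{size} of the system is
$\sum_k(\beta_k-\alpha_k)$. A variable with range $[0,1]$ is \emph{binary}.

The first lemma places the solutions on the quota of a weighted game and then
breaks the ties. This is the method of~\cite{TZ95,GS}. Its form for systems of
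equations appears in~\cite[Lemma~2.1]{Han}, and the passage from vectors to
coalitions in~\cite[Lemma~4.1]{FFK}. We prove the version that we need.

\begin{lemma}\label{lem:box}
Consider a box system of size $s$ with three distinguished binary variables
$c_1,c_2,c_3$. Let $B$ be the set of solutions with $c_1=c_2=c_3$ and $A$ the
set of the other solutions, and assume that both are nonempty. Then there is an
intersection of two weighted games with $s$ players that is $j$-trade if and
only if some $j$ points of $A$ and some $j$ points of $B$, repetitions allowed,
have the same sum. The two games can be computed in time polynomial in $s$ and
the encoding length of the system.
\end{lemma}

\begin{proof}
Let the integer $K$ exceed the absolute value of every coefficient and, throughout
the box, that of the difference between the two sides of every equation. Multiply
the $i$th equation by $K^i$ and add. A sum $\sum_iK^ie_i$ with integers $|e_i|<K$
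vanishes only if all $e_i$ do. So the resulting equation has the same solutions
in the box, and none of its coefficients is zero. Put $z'_k=z_k-\alpha_k$ if the
coefficient of $z_k$ is positive and $z'_k=\beta_k-z_k$ otherwise. This affine
change preserves equalities between sums of $j$ points. The equation becomes
$\sum_kw_kz'_k=q$ with positive integers $w_k$.

Take $\beta_k-\alpha_k$ players of type $k$, each of weight $w_k$. A coalition
$S$ determines a point $z(S)$ of the box, in which $z'_k$ is its number of
players of type $k$. This point is a solution exactly when $w(S)=q$. There are
at least two solutions, so $0<q<w(N)$. Let $\kappa(S)$ be the value of
$c_1+c_2+c_3$ at $z(S)$, and let $S$ win if
\[
4(w(S)-q)+\kappa(S)\ge1
\quad\text{and}\quad
4(w(S)-q)+3-\kappa(S)\ge1 .
\]
Each player contributes $0$ or $\pm1$ to $\kappa$, so each inequality defines a
weighted game with positive weights. A coalition wins if $w(S)>q$ and loses if
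$w(S)<q$. If $w(S)=q$, it wins exactly when $z(S)\in A$.

The two sides of a $j$-trade application have the same total weight, so all its
coalitions have weight $q$. They give $j$ points of $A$ and $j$ points of $B$
with the same sum. Conversely, take such points and arrange the players of each
type in a cycle. Go through the points of $A$, giving the coalition for each
point the next $z'_k$ players of the $k$th cycle. Do the same for the points of
$B$, starting from the same player. The totals agree, so every player is used
equally often on both sides.
\end{proof}

The main construction turns the numbers described by a box system into lengths.
Each losing coalition on the quota will carry the value $1$, and each winning one
will carry $0$ or a generator.

\begin{proposition}\label{prop:real}
Let $G$ be a nonempty set of integers greater than one. Suppose that a box
system $\Sigma$ of size $s$ has binary variables $b_0,\dots,b_{\ell-1}$ such that
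the values of $\sum_i2^ib_i$ on its solutions form the set $G\cup\{0\}$. Then
$\langle G\rangle$ is the spectrum of an intersection of two weighted games with
$s+132\ell+3$ players. The two games can be computed in time polynomial in $s$
and the encoding length of $\Sigma$.
\end{proposition}

\begin{proof}
For $y\in\mathbb Z^\ell$ write $\mathrm{val}(y)=\sum_{i<\ell}2^iy_i$, and let
\[
U=\{u\in\{-1,0,1\}^\ell:\mathrm{val}(u)=1\}.
\]
Add to $\Sigma$ binary variables $c=(c_1,c_2,c_3)$, variables
$u_i,y_i\in[-1,1]$ for $0\le i<\ell$, and the equation $\mathrm{val}(u)=1$. For
fixed $a\in\{0,1\}^3$, the Hamming distance $d(a,c)$ is an affine function of
$c$. For every $a$ and $i$ impose
\[
\begin{array}{ll}
|y_i-u_i|\le2d(a,c) & \text{if } a\in\{000,111\},\\
|y_i-b_i|\le2d(a,c) & \text{otherwise.}
\end{array}
\]
These are $16\ell$ linear inequalities. Each becomes an equation with a slack
variable in $[0,8]$, so the new system has size $s+3+4\ell+128\ell$.

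The conditions for $a$ are vacuous unless $c=a$. Thus the solutions correspond to
the triples $(p,u,c)$ in which $p$ solves $\Sigma$, $u\in U$ and
$c\in\{0,1\}^3$. In the notation of Lemma~\ref{lem:box}, we have $y=u$ on $B$
and $y=b(p)$ on $A$. The slack variables are affine functions of the other
variables. Let $\Gamma$ be the game given by the lemma.

Suppose that $j\ge1$ points of $A$ and $j$ points of $B$ have the same sum. Every
point of $B$ has $\mathrm{val}(y)=1$, and every point of $A$ has
$\mathrm{val}(y)\in G\cup\{0\}$. Hence $j\in\langle G\rangle$.

For the converse it suffices to show that $\Gamma$ is $g$-trade for each $g\in G$.
Choose solutions $p^1,\dots,p^g$ of $\Sigma$ with $\mathrm{val}(b(p^1))=g$ and
$b(p^t)=0$ for $t>1$. Let $e_0,\dots,e_{\ell-1}$ be the unit vectors. Since
$e_i-e_{i-1}-\dots-e_0\in U$, induction shows that $e_i$ is a sum of exactly
$2^i$ members of $U$. Therefore
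\begin{equation}\label{eq:carry}
b(p^1)+\dots+b(p^g)=b(p^1)=u^1+\dots+u^g
\end{equation}
for some $u^1,\dots,u^g\in U$. Moreover, $g$ is a sum of twos and threes, and as
vectors
\[
100+011=000+111,\qquad 100+010+001=000+000+111 .
\]
So there are $c^1,\dots,c^g\notin\{000,111\}$ and
$\bar c^1,\dots,\bar c^g\in\{000,111\}$ with the same sum. Consider the points
$(p^t,u^t,c^t)\in A$ and $(p^t,u^t,\bar c^t)\in B$. Their sums agree on $p$, $u$
and $c$ by construction, and on $y$ by~(\ref{eq:carry}). They then agree on the
slack variables too.
\end{proof}

We can now characterize spectra. The proof stores $G$ in a table read by a row
address and a column address, a standard device that is also used
in~\cite[Section~3.3]{Han}.

\begin{theorem}\label{th:all}
A set is the spectrum of a simple game if and only if it is admissible. For every
nonempty $G\subseteq\{2,\dots,F\}$ we have
$\rho_2(\langle G\rangle)\le\sqrt{8F}+O(\log F)$.
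\end{theorem}

\begin{proof}
Weighted games have empty spectrum, and every nonempty admissible set is finitely
generated. So it suffices to prove the bound. Let $Q=\lceil\sqrt{F/2}\rceil$,
$H=\lfloor F/Q\rfloor+1$ and $\ell=\lfloor\log_2F\rfloor+1$. Take binary
variables $x_h$ for $0\le h<H$, $v_r$ and $v'_r$ for $0\le r<Q$, and $b_i$ for
$0\le i<\ell$, subject to
\begin{gather*}
\sum_hx_h=1,\qquad\sum_rv_r=1,\qquad
\sum_i2^ib_i=\sum_hhQx_h+\sum_rrv_r,\\
v_r+v'_r=\sum_{h\,:\,hQ+r\in G\cup\{0\}}x_h\qquad(0\le r<Q).
\end{gather*}
The first two equations select one $h$ and one $r$. The last group is then
solvable exactly when $hQ+r\in G\cup\{0\}$, and the third equation writes this
number in binary. The size is $H+2Q+\ell\le\sqrt{8F}+\ell+3$, and
Proposition~\ref{prop:real} applies.
\end{proof}

Two weighted games are the fewest possible when the spectrum is nonempty. The
number of players is also of the right order, even among all simple games. This
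does not follow from counting all games, whose number is doubly exponential in
$n$. We count only those without short applications, combining a standard
pigeonhole argument on sums with the Sauer--Shelah lemma.

\begin{lemma}\label{lem:count}
If $\binom{k+d}{d}>(k+1)^n$, then at most $2^{(n+1)d}$ games on $n$ given players
have no application of length at most $k$.
\end{lemma}

\begin{proof}
Take any $d+1$ distinct coalitions. They form $\binom{k+d}{d}$ multisets of size
$k$, and the incidence sum of each lies in $\{0,\dots,k\}^n$. So two different
multisets have the same sum. Cancelling their common part leaves two nonempty
multisets with disjoint supports, equal sizes at most $k$, and equal sums. No
game in our class makes the first all winning and the second all losing. Thus no
$d+1$ coalitions receive all possible labellings from the class. By the
Sauer--Shelah lemma~\cite{Sauer}, the class has at most
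$\sum_{i\le d}\binom{2^n}{i}\le(2^n+1)^d$ members.
\end{proof}

\begin{theorem}\label{th:lower}
Let $0<\varepsilon<1/2$ and let $F$ be sufficiently large. All but a fraction at
most $2^{-\varepsilon F}$ of the sets $G\subseteq\{\lfloor F/2\rfloor+1,\dots,F\}$
have the property that every game with spectrum $\langle G\rangle$ has more than
$(1/2-\varepsilon)\sqrt F$ players.
\end{theorem}

\begin{proof}
Put $k=\lfloor F/2\rfloor$, $n=\lfloor(1/2-\varepsilon)\sqrt F\rfloor$ and
$d=\lceil(2+\varepsilon)n\rceil$. As $k/d=\Theta(\sqrt F)$, for large $F$ we have
\[
\binom{k+d}{d}\ge(k/d)^d=F^{(1+\varepsilon/2+o(1))n}>(k+1)^n .
\]
Since $(2+\varepsilon)(1/2-\varepsilon)<1$, we also have
$(n+1)d\le(1/2-\varepsilon)F$ for large $F$. By Lemma~\ref{lem:count}, at most
$2^{(1/2-\varepsilon)F}$ spectra of $n$-player games avoid $\{1,\dots,k\}$. This
covers games with fewer players, because adding a player who never affects the
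outcome preserves the spectrum. On the other hand, there are at least $2^{F/2}$
sets $G$. The sets $\langle G\rangle$ avoid $\{1,\dots,k\}$, and they are distinct
because $\langle G\rangle\cap[1,F]=G$.
\end{proof}

\section{The structure of games that miss a length}

Goldmann, H{\aa}stad and Razborov~\cite{GHR} proved that every weighted game is
computed by a majority circuit of depth two and polynomial size. Being weighted
means missing every length. We show that it is enough to miss a single length
$j\ge n$. The main step finds a weighted game with small weights that
distinguishes random winning coalitions from random losing ones.

\begin{lemma}\label{lem:weak}
Let $\Gamma$ be an $n$-player game that is not $j$-trade, and put
\[
\gamma=\frac{1}{2\pi nj\,(j+1)^{n/(2j)}} .
\]
For any probability distributions $\mu$ on $\cW$ and $\nu$ on $\cL$, there is a
weighted game $\Delta$ with weights in $\{0,\dots,j\}$ such that
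$|\mathbb E_\mu\Delta(S)-\mathbb E_\nu\Delta(T)|\ge\gamma$.
\end{lemma}

\begin{proof}
Let $\omega=e^{2\pi\mathrm i/(j+1)}$. For $w\in\{0,\dots,j\}^n$ define
\[
f(w)=\mathbb E_\mu\,\omega^{w(S)},\qquad g(w)=\mathbb E_\nu\,\omega^{w(T)},\qquad
M(w)=\max(|f(w)|,|g(w)|),
\]
and let $\delta=\max_w|f(w)-g(w)|$. Let $P$ and $Q$ be the distributions of the
sum of the incidence vectors of $j$ independent samples from $\mu$ and from
$\nu$, respectively. Their supports are disjoint, because $\Gamma$ is not
$j$-trade. Both supports lie in $\{0,\dots,j\}^n$, so they remain disjoint in the
group $\mathbb Z_{j+1}^n$. On this group the Fourier transforms of $P$ and $Q$
are $f^j$ and $g^j$. Writing $\mathbb E_w$ for the uniform average, Parseval's
identity gives
\[
\mathbb E_w|f^j-g^j|^2=\sum_xP(x)^2+\sum_xQ(x)^2
=\mathbb E_w|f|^{2j}+\mathbb E_w|g|^{2j}\ge\mathbb E_wM^{2j}.
\]
Since $|f^j-g^j|\le j\delta M^{j-1}$, Jensen's inequality yields
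\[
\mathbb E_wM^{2j}\le j^2\delta^2\,\mathbb E_wM^{2j-2}
\le j^2\delta^2\bigl(\mathbb E_wM^{2j}\bigr)^{1-1/j}.
\]
As $M(0)=1$, we have $\mathbb E_wM^{2j}\ge(j+1)^{-n}$. Hence
$j^2\delta^2\ge(j+1)^{-n/j}$, that is, $\delta\ge2\pi n\gamma$.

Fix $w$ attaining $\delta$. For $1\le q\le w(N)$, let $\Delta_q$ be the game with
weights $w$ and quota $q$. Every coalition $S$ satisfies
\[
\omega^{w(S)}=1+\sum_{q=1}^{w(N)}(\omega^q-\omega^{q-1})\,\Delta_q(S).
\]
The sum has at most $nj$ terms, with coefficients of modulus at most
$2\pi/(j+1)$. Therefore
$\delta\le2\pi n\max_q|\mathbb E_\mu\Delta_q(S)-\mathbb E_\nu\Delta_q(T)|$, and
one of the games $\Delta_q$ is as required.
\end{proof}

We say that $\Gamma$ is a \emph{signed vote} among the games
$\Delta_1,\dots,\Delta_t$, repetitions allowed, if there are signs $\eta_i=\pm1$
and an integer $\theta$ such that
\[
S\in\cW\iff\eta_1\Delta_1(S)+\dots+\eta_t\Delta_t(S)\ge\theta .
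\]
The passage from the lemma to a signed vote is the usual minimax and sampling
argument; see~\cite{GHR,Freund}.

\begin{theorem}\label{th:vote}
An $n$-player game that is not $j$-trade is a signed vote among at most
$120\,n^3j^2(j+1)^{n/j}$ weighted games with weights in $\{0,\dots,j\}$.
\end{theorem}

\begin{proof}
Consider the following finite zero-sum game. One side picks $h=\pm\Delta$, where
$\Delta$ is weighted with weights in $\{0,\dots,j\}$. The other picks
$(S,T)\in\cW\times\cL$ and pays $h(S)-h(T)\in[-1,1]$. Against a mixed strategy of
the second side, Lemma~\ref{lem:weak} applied to its two marginals gives a reply
with expected payoff at least $\gamma$. By the minimax theorem, some distribution
on $h$ has expected payoff at least $\gamma$ against every pair $(S,T)$.

Draw $t=\lceil3n/\gamma^2\rceil$ independent samples from it, and let $V$ be
their sum. For a fixed pair, Hoeffding's inequality bounds the probability that
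$V(S)\le V(T)$ by $e^{-t\gamma^2/2}\le e^{-3n/2}<4^{-n}$. There are at most $4^n$
pairs, so for some outcome $V(S)>V(T)$ holds for all of them. Take
$\theta=\min_{S\in\cW}V(S)$. The bound on $t$ follows from $12\pi^2+1<120$.
\end{proof}

\begin{corollary}\label{cor:dich}
Every $n$-player game is $j$-trade for all $j\ge n$, or is a signed vote among at
most $960\,n^6$ weighted games with integer weights less than $2n$.
\end{corollary}

\begin{proof}
The numbers $n,\dots,2n-1$ generate all integers $j\ge n$. So if the first
alternative fails, the game is not $j$-trade for some $j$ with $n\le j<2n$. For
this $j$ we have $j^2(j+1)^{n/j}\le8n^3$.
\end{proof}

Negative signs cannot be avoided in a polynomial bound. Even some weighted games
require exponentially large monotone majority circuits of depth two, by a result
of Hofmeister that Chen, Oliveira and Servedio~\cite{COS} extended to every
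constant depth.

\section{The computational complexity of spectra}

We first recall why long applications have short descriptions. Let
$r=\lceil2(n+1)\log_2(4n+4)\rceil$. A \emph{certificate for $j$} is a list of $r$
triples $(S_t,T_t,\lambda_t)$, with $S_t\in\cW$, $T_t\in\cL$ and integers
$\lambda_t\ge0$, such that
\[
\sum_t\lambda_t\bigl(\chi(S_t)-\chi(T_t)\bigr)=0,\qquad\sum_t\lambda_t=j .
\]
Both parts of the next lemma are standard uses of the results cited in its proof.

\begin{lemma}\label{lem:cert}
Let $\Gamma$ have $n$ players, and let $j\ge1$.
\begin{enumerate}
\item $\Gamma$ is $j$-trade if and only if there is a certificate for $j$.
\item Every minimal generator of $\Lambda(\Gamma)$ is at most $(2n+1)^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Eisenbrand and Shmonin~\cite{ES} proved that a nonnegative integer combination of
vectors of $\{-1,0,1\}^d$ is also such a combination of at most $2d\log_2(4d)$ of
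them. Apply this with $d=n+1$ to the vectors $(\chi(S)-\chi(T),1)$, where
$S\in\cW$ and $T\in\cL$, and to the target $(0,j)$. Padding the list with triples
$(N,\emptyset,0)$ gives the first part.

The Steinitz lemma~\cite{GSe} states that vectors of norm at most one in an
$n$-dimensional normed space, with sum zero, can be ordered so that all partial
sums have norm at most $n$. Order in this way the vectors $\chi(S_t)-\chi(T_t)$
of a $j$-trade application, using the maximum norm. If $j>(2n+1)^n$, two of the
$j$ nonempty partial sums coincide. The pairs between them form an application,
and so do the remaining pairs. Thus $j$ is not a minimal generator.
\end{proof}

An arbitrary game may have no small circuit, so its certificates need not be easy
to check. The dichotomy removes this obstacle, because a game without a small
circuit has a very simple spectrum.

\begin{theorem}\label{th:circ}
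Every nonempty admissible set $\Lambda$ satisfies
\[
\rho(\Lambda)\le\rho_2(\Lambda)=O(\sigma(\Lambda))
\qquad\text{and}\qquad
\sigma(\Lambda)=O(\rho(\Lambda)^9),
\]
with absolute implied constants.
\end{theorem}

\begin{proof}
Take a circuit of size $\sigma(\Lambda)$ as in the definition, without unused
inputs. Introduce a binary variable for each input, gate and output bit. For a
gate $z$ with inputs $x$ and $y$, impose $x+y+2z-z'=2$, with a new binary
variable $z'$. This equation is solvable exactly when $z$ is the {\sc nand} of
$x$ and $y$. Equate each output bit with its source. We obtain a box system of
size at most $2\sigma(\Lambda)$, and Proposition~\ref{prop:real} gives the first
bound.

Now let $\Gamma$ have $n=\rho(\Lambda)$ players and spectrum $\Lambda$. We
distinguish the two cases of Corollary~\ref{cor:dich}.
\begin{itemize}
\item Suppose that $\Lambda$ contains all $j\ge n$. Then it is generated by
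$G=\Lambda\cap[2,2n-1]$. A circuit of size $O(n\log n)$ reads a number of
$\lceil\log_2(2n)\rceil$ bits, outputs it if it lies in $G$, and outputs $0$
otherwise.
\item Suppose that $\Gamma$ is a signed vote among $O(n^6)$ weighted games with
integer weights less than $2n$. Then a circuit of size $O(n^7\log n)$ decides
whether a coalition wins. Build a circuit that reads $r$ triples
$(S_t,T_t,\lambda_t)$, where each $\lambda_t$ has as many bits as $(2n+1)^n$. It
outputs $\sum_t\lambda_t$ if the triples form a certificate for this number, and
$0$ otherwise. By Lemma~\ref{lem:cert}, its outputs lie in $\Lambda\cup\{0\}$ and
include $0$ and all minimal generators. The $2r$ evaluations of $\Gamma$ take
$O(n^8\log^2n)$ gates, and the arithmetic takes $O(n^3\log^2n)$.\qedhere
\end{itemize}
\end{proof}

Combining the two bounds gives a statement in which circuits no longer appear.
It applies however many weighted games are needed to represent the original game.

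\begin{corollary}
Every simple game with $n$ players has the same spectrum as some intersection of
two weighted games with $O(n^9)$ players.
\end{corollary}

Our bounds also show that the doubly exponentially many games on $n$ players have
few spectra between them.

\begin{proposition}
The number of different spectra of $n$-player games is at least $2^{\Omega(n^2)}$
and at most $2^{O(n^2\log^2n)}$.
\end{proposition}

\begin{proof}
Let $n$ be large and $F=\lfloor n^2/9\rfloor$. By Theorem~\ref{th:all}, each of
the distinct sets $\langle G\rangle$ in Theorem~\ref{th:lower} is realized with
$n$ players. This gives the lower bound.

Let $k=\lceil2n\log_2n\rceil$. Then $\binom{2k}{k}\ge2^k\ge n^{2n}>(k+1)^n$. By
Lemma~\ref{lem:count}, at most $2^{(n+1)k}$ games have no application of length
at most $k$. The spectrum of any other game has at most $k$ minimal generators,
each at most $(2n+1)^n$. This leaves at most $((2n+1)^n+1)^k$ further spectra.
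\end{proof}

We conclude with the \NoGap{} problem. For sets given by a list of generators,
the problem of the largest gap is complete for the second level of the polynomial
hierarchy; see Rothvoss~\cite{Roth}. For games, this level is reached already by
asking whether there is any gap above the minimum.

\begin{theorem}\label{th:pi}
The \NoGap{} problem is $\Pi_2^p$-complete.
\end{theorem}

\begin{proof}
An admissible set with minimum $m$ contains all $j\ge m$ if and only if it
contains $m,\dots,2m-1$. By Lemma~\ref{lem:cert}, the answer is therefore yes
exactly when, for every $j$ with $1\le j\le2(2n+1)^n$ and every certificate for
$j$, there exists a certificate for $j+1$. These certificates have polynomial
length and can be checked in polynomial time. So the problem is in $\Pi_2^p$.

For hardness we reduce from deciding a formula $\forall x\,\exists y\,\phi(x,y)$,
which is $\Pi_2^p$-complete~\cite{Stock}. Let $x$ have $k\ge1$ bits, read it as a
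number in $[0,2^k-1]$, and put $m=2^k+1$. Define
\[
G=\{m\}\cup\{m+1+x:\exists y\,\phi(x,y)\}\subseteq[m,2m-1].
\]
A circuit with inputs $x$, $y$ and two selector bits has set of outputs
$G\cup\{0\}$. According to the selector, it outputs $0$, or $m$, or the number
that is $m+1+x$ when $\phi(x,y)$ holds and $0$ otherwise. Turn it into a box
system as in Theorem~\ref{th:circ}. Proposition~\ref{prop:real} then gives, in
polynomial time, two weighted games whose intersection has spectrum
$\langle G\rangle$. This set has minimum $m$, and its members below $2m$ are
those of $G$. Hence it has no gap above $m$ exactly when $G$ contains all of
$m,\dots,2m-1$, that is, when the formula is true.
\end{proof}

\section{Related Open Problems}

We have determined which sets of lengths a simple game can have, and
Table~\ref{tab:sum} bounds the number of players they take. The constant in the
worst case lies between $1/2$ and $\sqrt8$, and we do not know its value. We have
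not tried to optimize the exponent in Theorem~\ref{th:circ}.

The representations studied in~\cite{MOS} are the lists of winning, losing,
minimal winning and maximal losing coalitions. The membership proof of
Theorem~\ref{th:pi} applies to all four. The hardness proof does not, since the
lists for our games can be exponentially long.

\begin{conjecture}
The \NoGap{} question is $\Pi_2^p$-complete for games given by any one of these
four lists.
\end{conjecture}

Corollary~\ref{cor:dich} gives small circuits that use negation. It would be
interesting to know whether every $n$-player game that misses some length
$j\ge n$ also has a monotone circuit of polynomial size, with no bound on the
depth. Such games would then have short descriptions as influence
games~\cite{MRS}.

\end{document}
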